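# The Exact Last-Iterate Exponent of Online Load Balancing in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ players share $K$ resources and learn by projected stochastic gradient ascent, while a manager who sees only the total loads prices the resources to keep the loads under positive targets. The game is strongly monotone with Lipschitz gradients, and the action sets are compact, convex and contain zero. Bistritz and Bambos (2021) proved convergence, without a rate, when the prices move much more slowly than the actions. We determine the worst-case convergence exponent of the same algorithm for power-law step sizes. Let the players use steps of order $t^{-a}$ and the manager steps of order $t^{-b}$, for any $a,b\in(0,1)$. For unbiased gradient estimates with bounded second moments, the mean-square distance of the current actions from the load-balancing equilibrium is
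$$O\big(t^{-(1-b)}+t^{-a}\log^2t\big).$$
We prove that the exponent $\min\{a,1-b\}$ is exact in the worst case, and that the bound is sharp up to a constant when $a+b>1$. The prices approach the optimal set in probability, and converge almost surely if $a+b>1$. The players may also use different exponents, provided that none exceeds $b$.

## 1. Introduction

The operator of a power grid or a data center can measure the load on each resource, but rarely knows what the resources are worth to the users. A natural policy is to raise the price of an overloaded resource and lower the price of an underloaded one. The users are themselves learning from noisy feedback, so the measured loads are not equilibrium loads.

Theorem 1 of (Bistritz & Bambos, 2021) shows that this policy works in strongly monotone games. The prices approach the optimal set almost surely, and the actions converge in mean square. The proof requires the manager to be slow enough for the players to track the equilibrium of the current prices. It leaves open how fast the dynamics converge, and whether the manager has to be slow.

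We answer both questions for power-law step sizes with exponents in $(0,1)$, without changing the algorithm or strengthening the assumptions on the game. The manager may be slower than the players, as fast, or faster. With unbiased gradient estimates, the worst-case mean-square error has exponent exactly $\min\{a,1-b\}$.

In particular, a slow manager is costly. The schedules in this range that the original theorem allows all have exponent below $1/5$. In contrast, any $b\le1-a$ gives exponent $a$, which can be arbitrarily close to $1$. No rule that posts non-negative prices to these players can guarantee a better exponent.

### 1.1. Related Work

The closest result is in (Chandak et al., 2026), which treats general linear equality constraints with simultaneous updates. It bounds the mean-square *constraint violation* by $O(t^{-a}+t^{-(1-b)})$ when $a>1/2$ and $3a<2b<2$, so its best rate is near $t^{-1/4}$. Our bound has the same shape, but holds for all $a,b\in(0,1)$ and controls the *distance to the equilibrium*. A small distance implies a small violation, but the converse does not hold at the same rate. Remark 1 covers general linear constraints.

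For general two-time-scale iterations with a non-expansive slow map, the residual exponent $1/4$ is approached in (Chandak, 2025). It is raised to $1/3$ and $1/2$ in (Sarkar & Aggarwal, 2026), using derivative information that our manager does not have. That paper also gives a horizon-dependent lower bound for a fixed schedule, based on a planar rotation. Part 2 of our Theorem 2 is a bound of the same kind, realized by a game.

A regularized payoff-based method in (Tatarenko & Kamgarpour, 2025) approaches exponent $1/2$ with two-point feedback, and achieves $4/7$ for interior equilibria. Last-iterate guarantees for a specially designed primal-dual method appear in (Boob & Khalafi, 2024), for optimization rather than games.

Our proof builds on several known ideas.

- The joint variational inequality (VI) for actions and prices is taken from (Bistritz & Bambos, 2021).
- We compare the dynamics with proximal point sequences (Rockafellar, 1976), whose step lengths are non-increasing (Brézis & Lions, 1978).
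- Lemma 4 adapts the time-weighted argument behind the smoothing effect of subgradient flows (Brézis, 1973) to dynamics that have no potential.
- Last-iterate analysis over shrinking windows goes back at least to (Shamir & Zhang, 2013). Proximal maps on a geometric grid of scales are used for the subgradient method in (Beretta et al., 2026).
- The first step of Lemma 3 is a drift argument in the manner of (Hajek, 1982; Yu et al., 2017).

## 2. Problem Formulation

Player $n\in\{1,\dots,N\}$ picks $x_n\in\mathcal X_n\subset\mathbb R_+^K$. Let $\mathcal X=\prod_n\mathcal X_n$, and let $Sx=\sum_nx_n$ be the load vector. At prices $\alpha\in\mathbb R_+^K$, player $n$ has utility $r_n(x)-\langle\alpha,x_n\rangle$. Let $F(x)=(\nabla_{x_n}r_n(x))_n$. The target loads $l^*\in\mathbb R^K$ are all positive.

**Assumption 1.** Each $\mathcal X_n$ is compact and convex and contains $0$. The map $F$ is $L$-Lipschitz, and for some $\lambda>0$,
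$$\langle F(x)-F(y),x-y\rangle\le-\lambda\|x-y\|^2\qquad\text{for all }x,y\in\mathcal X.$$

Let $\mathcal F_t$ be the history just before the gradient estimates $g_t=(g_{n,t})_n$ are drawn, and write $\mathbb E_t=\mathbb E\{\cdot\mid\mathcal F_t\}$.

**Assumption 2.** There are deterministic $\delta_t$ and $B$ such that $\|\mathbb E_tg_t-F(x_t)\|\le\delta_t$ and $\mathbb E_t\|g_t\|^2\le B^2$.

We take $B$ large enough to also bound $\|x\|$ and $\|F(x)\|$ on $\mathcal X$.

**Definition 1.** The set $\mathcal N_{\rm opt}$ consists of the pairs $(x,\alpha)$ such that $x$ is a Nash equilibrium at prices $\alpha$, $Sx\le l^*$, and every resource whose load is strictly below its target has price zero.

Lemma 1 recalls that $\mathcal N_{\rm opt}=\{x^*\}\times\mathcal A^*$. The optimal prices need not be unique, and $x^*$ may lie on the boundary of $\mathcal X$.

## 3. The Algorithm and Its Convergence Rate

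We study the algorithm of (Bistritz & Bambos, 2021), with the index of $\varepsilon_t$ shifted by one and with a separate step size for each player.

**Algorithm 1.** Fix $x_1\in\mathcal X$ and $\alpha_0\in\mathbb R_+^K$. At each turn $t\ge1$:

1. The manager observes $Sx_t$ and posts $\alpha_t=[\alpha_{t-1}+\varepsilon_t(Sx_t-l^*)]^+$.
2. Each player $n$ sets $x_{n,t+1}=\Pi_{\mathcal X_n}\big(x_{n,t}+\eta_{n,t}(g_{n,t}-\alpha_t)\big)$.

**Definition 2.** A deterministic positive sequence $\theta_t$ has *exponent* $p$ if $\theta_t=\Theta(t^{-p})$, $\theta_t$ is non-increasing, and $t\theta_t$ is non-decreasing.

For $p\in(0,1)$, an example is $c(t+t_0)^{-p}$ with $c>0$ and $t_0\ge0$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $\eta_{n,t}$ have exponent $a_n\in(0,1)$, let $\varepsilon_t$ have exponent $b\in(0,1)$, and put $a=\min_na_n$. Assume that:

1. Either all the $a_n$ are equal, or $a_n\le b$ for all $n$.
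2. $\delta_t^2=O(t^{-d})$ for some $d>\max\{0,a-b\}$.

Then for all $t\ge2$,
$$\mathbb E\|x_t-x^*\|^2\le C\Big(t^{-(1-b)}+\big(t^{-a}+t^{-d}\big)\log^2t\Big),\tag{1}$$
where $C$ depends only on $N,K,\lambda,L,B,l^*,\alpha_0,d$ and the sequences $\eta_{n,t},\varepsilon_t,\delta_t$.

Moreover, $\operatorname{dist}(\alpha_t,\mathcal A^*)\to0$ in probability. If $b+\min\{a,d\}>1$, then with probability 1, $\alpha_t$ converges to a point of $\mathcal A^*$.

For unbiased estimates one can take $d=1$. The next theorem shows that both remaining powers in (1) are necessary.

**Theorem 2.** Fix $N$ and step sizes with exponents $a_n,b\in(0,1)$, and put $a=\min_na_n$. There is $c>0$ such that the following hold for all large $T$.

1. There is an instance with $K=1$ and $\delta_t=0$ in which $\mathbb E\|x_T-x^*\|^2\ge cT^{-a}$, even if step 1 of Algorithm 1 is replaced by an arbitrary rule that posts non-negative prices.
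2. There is a noiseless instance with $K=2$, depending on $T$, in which Algorithm 1 has $\|x_T-x^*\|^2\ge cT^{-(1-b)}$.

Both instances satisfy Assumptions 1 and 2, with $\lambda,L,B,l^*,\alpha_0$ independent of $T$.

Thus, for unbiased estimates and under condition 1, the worst-case error is $\Theta(t^{-(1-b)})$ if $a+b>1$. Otherwise its order lies between $t^{-a}$ and $t^{-a}\log^2t$.

The analysis in (Bistritz & Bambos, 2021) has a common step size $\eta_t$. It requires $\max\{\eta_t^2,\eta_t\delta_t\}=O(\varepsilon_t)$ and $\sum_t\varepsilon_t\sqrt{\varepsilon_t/\eta_t}<\infty$. For exponents in $(0,1)$ this means $2a\ge b$ and $3b-a>2$. Hence $b>4/5$, $a+b>1$, and we may take $d=2(b-a)>1-b$. For these schedules, Theorem 1 recovers both of the original conclusions and adds the sharp rate $t^{-(1-b)}$.

## 4. Convergence Analysis

We start noiseless, implicit copies of the dynamics from the actual state at several times before a horizon $T$. A recently started copy is still close to the actual state at time $T$. An older copy has had time to slow down. Strong monotonicity turns these two facts into a chain of short links from $x_T$ to $x^*$.

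The hypotheses of Theorem 1 are in force throughout its proof. The constants $C,c>0$ may change from line to line. They, and the meaning of "large", depend only on the quantities listed in the theorem.

Let $\mathcal Z=\mathcal X\times\mathbb R_+^K$ and
$$G(x,\alpha)=\big(F(x)-S^\top\alpha,\;Sx-l^*\big).$$
Superscripts $x$ and $\alpha$ denote the two blocks of a vector. For $u=(y,\beta)$ and $u'=(y',\beta')$ the bilinear terms cancel, so
$$\langle G(u)-G(u'),u-u'\rangle\le-\lambda\|y-y'\|^2.\tag{2}$$

**Definition 3.** A vector $v$ is a *residual* of $u\in\mathcal Z$ if
$$\langle G(u)-v,q-u\rangle\le0\qquad\text{for all }q\in\mathcal Z.\tag{3}$$

Since $\mathcal Z$ is a product, (3) holds for each block separately. With $v=0$, the two blocks are the equilibrium condition and the load conditions of Definition 1. So $\mathcal N_{\rm opt}$ is the set of points with residual $0$, as in Lemma 1 of (Bistritz & Bambos, 2021). Part 2 of the next lemma is also due to them.

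**Lemma 1.**

1. If $u=(y,\beta)$ and $u'=(y',\beta')$ have residuals $v$ and $v'$, then $\lambda\|y-y'\|^2\le-\langle v-v',u-u'\rangle$.
2. $\mathcal N_{\rm opt}=\{x^*\}\times\mathcal A^*$, where $\mathcal A^*$ is non-empty and compact.
3. If $u_i$ has residual $v_i$ and $v_i\to0$, then $\operatorname{dist}(u_i,\mathcal N_{\rm opt})\to0$.

We measure distances in a metric given by the step sizes. Let $H_t$ be diagonal, with entries $1/\eta_{n,t}$ on the block of player $n$ and $1/\varepsilon_t$ on the price block. Write $\|z\|_t^2=\langle z,H_tz\rangle$ and $\|v\|_{t,*}^2=\langle v,H_t^{-1}v\rangle$, and use the same notation for single blocks. Let $\bar\eta_t=\max_n\eta_{n,t}$ and $\underline\eta_t=\min_n\eta_{n,t}$. By Definition 2,
$$H_t\preceq H_{t+1}\preceq\Big(1+\frac1t\Big)H_t,\qquad 0\le\frac1{\eta_{n,t+1}}-\frac1{\eta_{n,t}}\le\frac1{t\eta_{n,t}}\to0.\tag{4}$$
In particular, each step size varies by at most a factor of $2$ on $[T/2,T]$. Put $\gamma=\max\{a,b\}$. Condition 1 gives $\|H_t\|\le Ct^\gamma$.

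For $p\in\mathcal Z$, let $J_tp$ be the unique $u\in\mathcal Z$ that has residual $H_t(u-p)$. It is well defined because a continuous, strongly monotone VI on a closed convex set has exactly one solution (Theorem 2.3.3 in (Facchinei & Pang, 2007)). By Lemma 1, $J_t$ is non-expansive in $\|\cdot\|_t$ and fixes $\mathcal N_{\rm opt}$.

We call a sequence $u_{t+1}=J_tu_t$ a *shadow*. The next lemma compares the state $\zeta_t=(x_t,\alpha_{t-1})$ with a shadow. Its error term does not depend on how fast the shadow moves.

**Lemma 2.** Let $\xi_t=\delta_t^2+\bar\eta_t(1+\|\alpha_t\|^2)$. If $p\in\mathcal Z$ is $\mathcal F_t$-measurable and $J_tp=(y,\beta)$, then
$$\mathbb E_t\|\zeta_{t+1}-J_tp\|_t^2\le\|\zeta_t-p\|_t^2-\lambda\|x_t-y\|^2+C\xi_t.\tag{5}$$
For $z^*\in\mathcal N_{\rm opt}$, let $W_t=\varepsilon_{t-1}\|\zeta_t-z^*\|_{t-1}^2$. Then for large $t$,
$$\mathbb E_tW_{t+1}\le W_t-\tfrac\lambda2\varepsilon_t\|x_t-x^*\|^2+C\varepsilon_t\xi_t.\tag{6}$$

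To use (5) we need a moment bound on the prices. This takes some work when $a+b\le1$, since the errors in (6) are then not summable.

**Lemma 3.** For all $t$ and all $z^*\in\mathcal N_{\rm opt}$, we have $\mathbb E\|\alpha_t\|^2\le C$ and $\mathbb E\|\zeta_t-z^*\|_t^2\le Ct^b$.

By itself, Lemma 3 gives only $\mathbb E\|x_t-x^*\|^2=O(t^{-(a-b)})$, which is never sharp and is vacuous for $b\ge a$. The main step is to show that the speed of a shadow is at most inversely proportional to its age.

**Lemma 4.** Let $T$ be large, and let the integers $s,w$ satisfy $T/2\le s$, $s+w\le T$ and $w\ge T^a\log^2T$. Let $u_0\in\mathcal Z$ and $u_k=J_{s+k-1}u_{k-1}$ for $k\ge1$, and put $E_k=\|u_k-u_{k-1}\|_{s+k-1}^2$. Then $E_k$ is non-increasing. Moreover, for every $\bar u\in\mathcal Z$ with a residual $\bar v$,
$$w^2E_w\le CV,\qquad\text{where }V=\|u_0-\bar u\|_T^2+w^2\|\bar v\|_{T,*}^2.$$

We apply Lemma 4 to younger and younger shadows, each time taking the reference point $\bar u$ from the previous shadow.

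**Lemma 5.** There is a constant integer $M\ge2$ such that the following holds for large $T$. Let $R=T^{-a}+T^{-d}$, $w_0=\lfloor T/2\rfloor$ and $w_j=\lfloor w_{j-1}/M\rfloor$. Let $I$ be the last index with $w_I\ge4T^a\log^2T$. For $0\le j\le I$ there are random points $u^j\in\mathcal Z$, with residuals $v^j$, such that
$$\mathbb E\|\zeta_T-u^j\|_T^2\le Cw_jR,\qquad w_j\,\mathbb E\|v^j\|_{T,*}^2\le C\big(2^{-j}T^{b-1}+R\big).$$

## 5. Conclusions

For power-law step sizes, the error of online load balancing has two sources: the players' noise, and the total step length available to the manager. Separating the time scales is not needed, and it can make the second source much larger.

Some questions remain open. We do not know whether the logarithms are needed when $a+b\le1$. We also do not cover players with different exponents when some $a_n>b$. Finally, the original theorem allows schedules outside our class, such as those with $b=1$, for which we give no rate.

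## 6. Proof of Lemma 1

For part 1, add (3) at $u$ with $q=u'$ to (3) at $u'$ with $q=u$, and use (2).

Next, taking $q=0$ in (3) gives
$$\big(\min_kl_k^*\big)\|\beta\|\le\langle\beta,l^*\rangle\le\langle F(y),y\rangle-\langle v,u\rangle\le B^2+\|v\|(B+\|\beta\|).\tag{7}$$
A continuous VI on a non-empty compact convex set has a solution (Corollary 2.2.5 in (Facchinei & Pang, 2007)). Apply this to $G$ on $\mathcal X\times[0,D]^K$. The solution satisfies (7) with $v=0$, so for large $D$ all its prices are strictly below $D$. By convexity it then solves the VI on $\mathcal Z$.

Hence $\mathcal N_{\rm opt}$ is non-empty. It is closed, it is bounded by (7), and its action component is unique by part 1. This proves part 2.

In part 3, the sequence $u_i$ is bounded by (7). Passing to the limit in (3) shows that each of its cluster points lies in $\mathcal N_{\rm opt}$. ∎

## 7. Proof of Lemma 2

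Let $u=J_tp=(y,\beta)$, $v=H_t(u-p)$ and $z_t=(x_t,\alpha_t)$. The players' projections are non-expansive, so
$$\|x_{t+1}-y\|_t^2\le\|x_t-y\|_t^2+2\langle g_t-S^\top\alpha_t,x_t-y\rangle+\bar\eta_t\|g_t-S^\top\alpha_t\|^2.$$
The optimality condition of the manager's projection gives
$$\|\alpha_t-\beta\|_t^2\le\|\alpha_{t-1}-\beta\|_t^2-\|\alpha_t-\alpha_{t-1}\|_t^2+2\langle Sx_t-l^*,\alpha_t-\beta\rangle.$$
Adding the two and using Assumption 2,
$$\begin{aligned}
\mathbb E_t\|\zeta_{t+1}-u\|_t^2
&\le\|\zeta_t-u\|_t^2-\|z_t-\zeta_t\|_t^2+2\langle G(z_t),z_t-u\rangle+2\delta_t\|x_t-y\|+C\xi_t\\
&\overset{(a)}\le\|\zeta_t-u\|_t^2-\|z_t-\zeta_t\|_t^2+2\langle v,z_t-u\rangle-\lambda\|x_t-y\|^2+C\xi_t\\
&\overset{(b)}\le\|\zeta_t-u\|_t^2+2\langle v,\zeta_t-u\rangle+\|v\|_{t,*}^2-\lambda\|x_t-y\|^2+C\xi_t,
\end{aligned}$$
where (a) uses (2), (3) and $2\delta_tr\le\lambda r^2+\delta_t^2/\lambda$, and (b) uses $2\langle v,z_t-\zeta_t\rangle\le\|v\|_{t,*}^2+\|z_t-\zeta_t\|_t^2$. The first three terms of the last line sum to $\|\zeta_t-p\|_t^2$. This proves (5).

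For (6), take $p=z^*$ and multiply by $\varepsilon_t$. By (4) and $\varepsilon_t\le\varepsilon_{t-1}$, for large $t$ we have $\varepsilon_t\|\zeta_t-z^*\|_t^2\le W_t+\frac\lambda2\varepsilon_t\|x_t-x^*\|^2$. ∎

## 8. Proof of Lemma 3

**Step 1: a tail bound.** Let $\omega_t=t^{(\gamma-b)/2}\ge1$, so that $\varepsilon_t/\underline\eta_t\le C\omega_t^2$. We show that
$$\mathbb E\exp(\|\alpha_t\|/\omega_t)\le C.\tag{8}$$
Testing the optimality condition of player $n$'s projection at $0\in\mathcal X_n$ gives
$$\|x_{n,t+1}\|^2-\|x_{n,t}\|^2\le2\eta_{n,t}\langle g_{n,t}-\alpha_t,x_{n,t+1}\rangle.$$
Therefore
$$\Xi_t:=2\langle\alpha_t,Sx_{t+1}\rangle+\|x_{t+1}\|_t^2-\|x_t\|_t^2\le C\min\big\{\|g_t\|,\ \|\alpha_t\|+1/\underline\eta_t\big\},\tag{9}$$
where the second bound only uses that $\mathcal X$ is bounded.

Let $U_t=\|\alpha_t\|^2+\varepsilon_t\|x_t\|_t^2$. By the price update and (4),
$$\begin{aligned}
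U_{t+1}&\le\|\alpha_t\|^2+\varepsilon_{t+1}\big(2\langle\alpha_t,Sx_{t+1}-l^*\rangle+\|x_{t+1}\|_t^2+C\big)\\
&\le U_t+\varepsilon_{t+1}\big(\Xi_t+C-2\langle\alpha_t,l^*\rangle\big).
\end{aligned}$$
Put $Y_t=(1+U_t/\omega_t^2)^{1/2}$ and $\mu_t=\varepsilon_{t+1}/\omega_t\le C$. Since $\omega_t$ is non-decreasing and the square root is concave,
$$Y_{t+1}\le Y_t+A_t-\mu_t\frac{\langle\alpha_t,l^*\rangle}{\omega_tY_t},\qquad A_t=\mu_t\frac{\Xi_t^++C}{2\omega_tY_t}.$$

We have $\omega_t^2(Y_t^2-C)\le\|\alpha_t\|^2\le\omega_t^2Y_t^2$. So the second bound in (9) gives $0\le A_t\le C$, and the first gives $\mathbb E_tA_t\le C\mu_t/Y_t$. Hence $\mathbb E_te^{A_t}\le1+C\mu_t/Y_t$. Also, $\langle\alpha_t,l^*\rangle/(\omega_tY_t)$ is non-negative, and is at least $c$ once $Y_t$ exceeds a large constant. Treating large and small $Y_t$ separately yields
$$\mathbb E_te^{Y_{t+1}}\le(1-c\mu_t)e^{Y_t}+C\mu_t,$$
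with $c$ small enough that $c\mu_t\le1$. Induction gives $\mathbb Ee^{Y_t}\le C$, and (8) follows.

If $\gamma=b$, then $\omega_t=1$ and $\|H_t\|\le Ct^b$, so the lemma is proved. From now on, all $a_n$ equal $a$, and $a>b$.

**Step 2: bounding the prices by the action errors.** Let $T$ be large, and put
$$\omega=\omega_T,\qquad w=\lceil T^a\rceil,\qquad h=\lceil T^{(a+b)/2}\log^2T\rceil\le w,\qquad e_s=\|x_s-x^*\|.$$
Then $hT^{-b}=\Theta(\omega\log^2T)$ and $T^a/h\le\omega$. Fix $t\in[T-w,T]$ and a resource $k$, and let $m=\min_{t-h\le s\le t}\alpha_s^k$. Since $Sx^*\le l^*$, the price $\alpha^k$ rises by at most $\sqrt N\varepsilon_se_s$ at turn $s$. Thus
$$\alpha_t^k\le m+CT^{-b}\sum_{s=t-h}^te_s.\tag{10}$$
If $m=0$, this is all we need. If $m>0$, there are two cases.

- Suppose that $\sum_{s=t-h+1}^t\varepsilon_s\big((Sx_s)^k-l_k^*/2\big)<0$. The projection never acts on $\alpha^k$ in these turns, so $\alpha_t^k\le(\|\alpha_{t-h}\|-c\omega\log^2T)^+$. By (8), the right side has second moment at most $C\omega^2e^{-c\log^2T}\le C$.

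- Otherwise $\sum_{s=t-h+1}^t(Sx_s)^k\ge ch$, and
$$cmh\overset{(a)}\le\sum_{s=t-h}^{t-1}\langle\alpha_s,Sx_{s+1}\rangle\overset{(b)}\le C\Big(h+\sum_{s=t-h}^{t-1}\|g_s\|+T^a(e_{t-h}+e_t)\Big).$$
Here (a) uses that prices and loads are non-negative. In (b) we sum (9) by parts, after subtracting $\|x_n^*\|^2$ from each $\|x_{n,s}\|^2$. The differences are at most $Ce_s$ in absolute value, and the increments of $1/\eta_{n,s}$ are bounded by (4).

Combining the cases with (10) and summing over $k$,
$$\mathbb E\|\alpha_t\|^2\le C+C\omega^2\log^4T\;\mathbb E\Big\{e_{t-h}^2+e_t^2+\frac1h\sum_{s=t-h}^te_s^2\Big\}.$$
Since $W_t\le C(1+\|\alpha_{t-1}\|^2+\omega^2e_t^2)$ and $\omega^2/w\le T^{-b}$, averaging gives
$$\frac1w\sum_{t=T-w+1}^T\mathbb EW_t\le C+CT^{-b}\log^4T\sum_{s=T-2w}^T\mathbb Ee_s^2.\tag{11}$$

**Step 3: record times.** Suppose that $\Gamma:=\mathbb EW_{T+1}$ is at least $1$ and at least every earlier $\mathbb EW_t$. Then $\mathbb E\|\alpha_t\|^2\le C\Gamma$ for $t\le T$, so
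$$\sum_{t=T-2w}^T\varepsilon_t\mathbb E\xi_t\le CT^{-\kappa}\Gamma,\qquad\text{where }\kappa=\min\{b,\ b+d-a\}>0.$$
Summing (6) from $T-2w$ to $T$, and using $\mathbb EW_{T-2w}\le\Gamma$, gives
$$T^{-b}\sum_{s=T-2w}^T\mathbb Ee_s^2\le CT^{-\kappa}\Gamma.$$
Summing (6) from any $t\in(T-w,T]$ to $T$ gives $\Gamma\le\mathbb EW_t+CT^{-\kappa}\Gamma$. Together with (11), we obtain
$$\Gamma\le C+C\,\Gamma\,T^{-\kappa}\log^4T.$$
So $\Gamma\le2C$ when $T$ is large. For bounded $T$, $W_{T+1}$ is bounded deterministically. Hence $\sup_t\mathbb EW_t\le C$, which implies both claims. ∎

## 9. Proof of Lemma 4

Write $u_k=(y_k,\beta_k)$, $\bar u=(\bar y,\bar\beta)$ and $\hat u_k=u_k-\bar u=(\hat y_k,\hat\beta_k)$. Let $|\cdot|_k=\|\cdot\|_{s+k-1}$. For $k\ge1$, the point $u_k$ has residual $v_k=H_{s+k-1}(u_k-u_{k-1})$. Define
$$Q_k=|y_k-y_{k-1}|_k^2,\qquad P_k=|\beta_k-\beta_{k-1}|_k^2,\qquad D_k=\|y_k-y_{k-1}\|^2,$$
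so that $E_k=Q_k+P_k$. Let $\eta=\underline\eta_T$. Steps 1–4 hold for every $w\ge1$ with $s+w\le T$. The lower bound on $w$ is used only in Step 5.

**Step 1: the speed decreases.** Lemma 1 and (4) give
$$E_{k+1}+\lambda D_{k+1}\le\langle v_k,u_{k+1}-u_k\rangle\le\tfrac12(E_k+E_{k+1}),$$
that is,
$$E_{k+1}+2\lambda D_{k+1}\le E_k.\tag{12}$$
For $m\le w$, let
$$\mathcal Q_m=\sum_{k=1}^mkQ_k,\qquad\mathcal P_m=\sum_{k=1}^mkP_k,\qquad\mathcal D_m=\sum_{k=1}^{m-1}k^2D_{k+1}.$$
Multiplying (12) by $k^2$ and summing over $k<m$,
$$m^2E_m+2\lambda\mathcal D_m\le2(\mathcal Q_m+\mathcal P_m).\tag{13}$$

**Step 2: energy bounds.** Lemma 1 gives $\langle v_k,\hat u_k\rangle\le\langle\bar v,\hat u_k\rangle$, and so $|\hat u_k|_k\le|\hat u_{k-1}|_k+\sqrt2\|\bar v\|_{T,*}$. By (4), for all $k\le w$,
$$\|\hat u_k\|_T^2\le CV,\qquad E_1\le CV,\qquad|\langle\bar v^x,\hat y_k\rangle|+|\langle\bar v^\alpha,\hat\beta_k\rangle|\le CV/w.\tag{14}$$
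Define
$$\chi_k=\langle\hat\beta_k,S\hat y_k\rangle,\qquad\ell_k^x=-\langle G^x(\bar u)-\bar v^x,\hat y_k\rangle,\qquad\ell_k^\alpha=-\langle G^\alpha(\bar u)-\bar v^\alpha,\hat\beta_k\rangle.$$
By (3) at $\bar u$, both $\ell_k^x$ and $\ell_k^\alpha$ are non-negative. The two blocks of (3) at $u_k$, with $q=\bar u$, give
$$\begin{aligned}
\tfrac12\big(|\hat y_k|_k^2-|\hat y_{k-1}|_k^2\big)&\le\langle G^x(u_k),\hat y_k\rangle\le-\lambda\|\hat y_k\|^2-\chi_k-\ell_k^x+CV/w,\\
\tfrac12\big(|\hat\beta_k|_k^2-|\hat\beta_{k-1}|_k^2\big)&\le\langle G^\alpha(u_k),\hat\beta_k\rangle\le\chi_k-\ell_k^\alpha+CV/w.
\end{aligned}$$
Summed over $k\le m$, each left side is at least $-CV$, because the change of norm costs at most $CV/T$ per step. Using the two sums first together and then separately,
$$\sum_{k=1}^m\big(\|\hat y_k\|^2+\ell_k^x+\ell_k^\alpha\big)\le CV,\qquad\Big|\sum_{k=1}^m\chi_k\Big|\le CV.\tag{15}$$

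Now let $\Lambda(y,\beta)=\langle\beta,Sy-l^*\rangle-\langle F(\bar y),y\rangle$ and $\Lambda_k=\Lambda(u_k)-\Lambda(\bar u)$. Expanding,
$$\Lambda_k=\chi_k+\ell_k^x-\ell_k^\alpha-\langle\bar v^x,\hat y_k\rangle+\langle\bar v^\alpha,\hat\beta_k\rangle.$$
Hence, by (14) and (15),
$$\Big|\sum_{k=1}^m\Lambda_k\Big|\le CV\qquad\text{for all }m\le w.\tag{16}$$

**Step 3: each block's speed controls the other's.** This step is an analogue of the virial theorem of mechanics. For $1\le k<w$, let $\Delta y=y_{k+1}-y_k$ and $\Delta\beta=\beta_{k+1}-\beta_k$. The blocks of (3) at $u_{k+1}$, with $q=u_k$, give
$$P_{k+1}\le\langle Sy_{k+1}-l^*,\Delta\beta\rangle,\qquad Q_{k+1}\le\langle F(y_{k+1})-S^\top\beta_{k+1},\Delta y\rangle.\tag{17}$$
The blocks of (3) at $u_k$, with $q=u_{k+1}$, give
$$\langle F(y_k)-S^\top\beta_k,\Delta y\rangle\le\tfrac12(Q_k+Q_{k+1}),\qquad\langle Sy_k-l^*,\Delta\beta\rangle\le\tfrac12(P_k+P_{k+1}).\tag{18}$$
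The increment of $\Lambda$ can be written in two ways:
$$\begin{aligned}
\Lambda_{k+1}-\Lambda_k&=\langle Sy_{k+1}-l^*,\Delta\beta\rangle+\langle S^\top\beta_k-F(\bar y),\Delta y\rangle\\
&=\langle Sy_k-l^*,\Delta\beta\rangle+\langle S^\top\beta_{k+1}-F(\bar y),\Delta y\rangle.
\end{aligned}$$
Use the first inequalities of (17) and (18) in the first expression, and the second inequalities in the second. Since $F$ is $L$-Lipschitz,
$$\begin{aligned}
P_{k+1}&\le\Lambda_{k+1}-\Lambda_k+\tfrac12(Q_k+Q_{k+1})+L\|\hat y_k\|\sqrt{D_{k+1}},\\
Q_{k+1}&\le\Lambda_k-\Lambda_{k+1}+\tfrac12(P_k+P_{k+1})+L\|\hat y_{k+1}\|\sqrt{D_{k+1}}.
\end{aligned}$$
Multiply by $k$ and sum over $k<m$. We have $\sum_{k<m}k(\Lambda_{k+1}-\Lambda_k)=(m-1)\Lambda_m-\sum_{k<m}\Lambda_k$ and $k+1\le2k$. So (14)–(16) and the Cauchy–Schwarz inequality give
$$\mathcal P_m\le2(m-1)\Lambda_m+C\big(V+\mathcal Q_m+\sqrt{V\mathcal D_m}\big),\tag{19}$$
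$$\mathcal Q_m\le-2(m-1)\Lambda_m+C\big(V+\mathcal P_m+\sqrt{V\mathcal D_m}\big).\tag{20}$$

**Step 4: two speed estimates.** First we bound the action block directly. We have $Q_k\le D_k/\eta$ for $k\le w$, and $\sum_{k\ge1}D_{k+1}\le E_1/(2\lambda)$ by (12). Hence
$$\mathcal Q_m\le E_1+\frac2\eta\sum_{k<m}kD_{k+1}\le CV+\frac C\eta\sqrt{E_1\mathcal D_m}.$$
By (16), some $m\in(w/2,w]$ has $\Lambda_m\le CV/w$. For this $m$, (13) and (19) give
$$m^2E_m+2\lambda\mathcal D_m\le CV+C\sqrt{\mathcal D_m}\big(\sqrt V+\sqrt{E_1}/\eta\big).$$
Young's inequality absorbs $\mathcal D_m$. Since $E_w\le E_m$,
$$w^2E_w\le C\big(V+E_1/\eta^2\big).\tag{21}$$

Next we bound the price block directly. By (17),
$$\begin{aligned}
P_{k+1}&\le\langle S\hat y_{k+1}+\bar v^\alpha,\Delta\beta\rangle+\ell_k^\alpha-\ell_{k+1}^\alpha\\
&\le\tfrac12P_{k+1}+C\varepsilon_T\|\hat y_{k+1}\|^2+CV/w^2+\ell_k^\alpha-\ell_{k+1}^\alpha.
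\end{aligned}$$
Multiplying by $k$, summing, and using (15) gives $\mathcal P_m\le C(1+\varepsilon_Tw)V$. By (16), some $m\in(w/2,w]$ has $\Lambda_m\ge-CV/w$. For this $m$, (13), (20) and Young's inequality give
$$w^2E_w\le C(1+\varepsilon_Tw)V.\tag{22}$$

**Step 5: removing the initial speed.** Apply (21) to the shadow restarted at $u_i$ and run for $w'\le w-i$ steps. By (14), its value of $V$ is at most $CV$. Thus
$$w'^2E_{i+w'}\le C\big(V+E_{i+1}/\eta^2\big).\tag{23}$$
Taking $w'=w-i$, we see that it suffices to find $i\le w/2$ with $E_{i+1}\le C\eta^2V$.

- Suppose that all $a_n$ equal $a$. Take $w'=\lceil C'/\eta\rceil$ with a large constant $C'$. Then (12) and (23) give $E_{i+w'+1}\le\frac12\eta^2V+\frac12E_{i+1}$. Start from $E_1\le CV$ and iterate $\lceil2\log_2T\rceil$ times. This gives a suitable $i=O(T^a\log T)$, which is at most $w/2$ for large $T$.

- Suppose that all $a_n\le b$, so that $\varepsilon_T\le C\eta$. If $w\le4/\eta$, then (22) is already the claim. Otherwise, (22) applied to the first $i+1=\lceil1/\eta\rceil$ steps gives $E_{i+1}\le C\eta^2V$. ∎

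## 10. Proof of Lemma 5

Let $s_j=T-w_j$. Define the $j$-th shadow and its residuals by
$$u_{s_j}^j=\zeta_{s_j},\qquad u_{t+1}^j=J_tu_t^j,\qquad v_{t+1}^j=H_t(u_{t+1}^j-u_t^j).$$
The whole shadow is $\mathcal F_{s_j}$-measurable. By Lemma 3, $\mathbb E\xi_t\le CR$ on $[T/2,T]$. So (4) and (5) give
$$\mathbb E\|\zeta_{t+1}-u_{t+1}^j\|_{t+1}^2\le\Big(1+\frac1t\Big)\Big(\mathbb E\|\zeta_t-u_t^j\|_t^2+CR\Big),$$
and therefore
$$\mathbb E\|\zeta_t-u_t^j\|_T^2\le Cw_jR\qquad\text{for }s_j\le t\le T.\tag{24}$$

Define
$$\rho_j=w_j\max\big\{\mathbb E\|v_t^j\|_{T,*}^2:\ s_j+\lfloor w_j/2\rfloor\le t\le T\big\}.$$
Apply Lemma 4 to each realization of the $j$-th shadow, with $w=\lfloor w_j/2\rfloor$. Since $E_k$ and the dual norms are non-increasing, $\rho_j\le C\,\mathbb EV/w_j$ for any choice of reference point.

For $j=0$, use $z^*\in\mathcal N_{\rm opt}$ with residual $0$. Lemma 3 gives $\rho_0\le CT^{b-1}$.

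For $j\ge1$, use $\bar u=u_{s_j}^{j-1}$ and $\bar v=v_{s_j}^{j-1}$. Then
$$\rho_j\overset{(a)}\le\frac C{w_j}\Big(w_{j-1}R+w_j^2\frac{\rho_{j-1}}{w_{j-1}}\Big)\overset{(b)}\le C_1\Big(MR+\frac{\rho_{j-1}}M\Big),$$
where (a) uses (24) and $s_j\ge s_{j-1}+\lfloor w_{j-1}/2\rfloor$, and (b) uses $M\le w_{j-1}/w_j\le2M$.

The constant $C_1$ does not depend on $M$, so we can fix $M\ge2C_1$. Then $\rho_j\le\rho_{j-1}/2+CR$, and hence $\rho_j\le2^{-j}\rho_0+CR$. The lemma holds with $u^j=u_T^j$ and $v^j=v_T^j$. ∎

## 11. Proof of Theorem 1

**The rate.** Since $\mathcal X$ is bounded, it suffices to prove (1) at large times $T$. Let $u^j=(y^j,\beta^j)$ and $v^j$ be as in Lemma 5. For $1\le j\le I$,
$$\lambda\mathbb E\|y^j-y^{j-1}\|^2\overset{(a)}\le w_j\mathbb E\|v^j-v^{j-1}\|_{T,*}^2+\frac{\mathbb E\|u^j-u^{j-1}\|_T^2}{w_j}\overset{(b)}\le C\big(2^{-j}T^{b-1}+R\big),$$
where (a) is Lemma 1 with Young's inequality, and (b) is Lemma 5 with the triangle inequality through $\zeta_T$.

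Comparing $u^0$ with $z^*\in\mathcal N_{\rm opt}$ in the same way, and using Lemma 3,
$$\lambda\mathbb E\|y^0-x^*\|^2\le w_0\mathbb E\|v^0\|_{T,*}^2+\frac{\mathbb E\|u^0-z^*\|_T^2}{w_0}\le C\big(T^{b-1}+R\big).$$
At the other end of the chain we have $w_I\le CT^a\log^2T$, so
$$\mathbb E\|x_T-y^I\|^2\le\bar\eta_T\,\mathbb E\|\zeta_T-u^I\|_T^2\le CR\log^2T.$$
Since $I\le\log_2T$, Minkowski's inequality gives
$$\big(\mathbb E\|x_T-x^*\|^2\big)^{1/2}\le C\sum_{j=0}^I\Big(2^{-j/2}T^{(b-1)/2}+\sqrt R\Big)+C\sqrt R\log T\le C\Big(T^{(b-1)/2}+\sqrt R\log T\Big).$$
This proves (1).

**Convergence of the prices in probability.** Let $j\le I$ be the last index with $w_j\ge4T^\gamma\log^2T$. It exists for large $T$ because $a\le\gamma<1$, and it satisfies $w_j\le CT^\gamma\log^2T$. By Lemma 5 and $\|H_T\|\le CT^\gamma$,
$$\mathbb E\|v^j\|^2\le C\big(T^{b-1}+R\big)\to0,\qquad\mathbb E\|\alpha_{T-1}-\beta^j\|^2\le CT^{\gamma-b}R\log^2T\to0.$$
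The second limit holds because $\gamma-b<\min\{a,d\}$. Part 3 of Lemma 1 now gives $\operatorname{dist}(\alpha_{T-1},\mathcal A^*)\to0$ in probability.

**Convergence of the prices with probability 1.** Assume that $b+\min\{a,d\}>1$. By Lemma 3, $\sum_t\varepsilon_t\mathbb E\xi_t<\infty$.

A non-negative adapted sequence converges almost surely if its conditional expected increments are bounded above by a non-negative, adapted, almost surely summable sequence (Robbins & Siegmund, 1971). So (6) shows that, for each $\alpha^*\in\mathcal A^*$,
$$W_t(\alpha^*)=\|\alpha_{t-1}-\alpha^*\|^2+\varepsilon_{t-1}\|x_t-x^*\|_{t-1}^2$$
converges almost surely. The function $\sqrt{W_t(\cdot)}$ is $1$-Lipschitz. Using a countable dense subset of $\mathcal A^*$, the convergence therefore holds almost surely for all $\alpha^*$ at once.

The second term of $W_t$ is at most $Ct^{\gamma-b}\|x_t-x^*\|^2$, whose mean tends to $0$ by (1). Hence, along some deterministic subsequence, this term and $\operatorname{dist}(\alpha_{t-1},\mathcal A^*)$ both tend to $0$ almost surely.

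Since $\mathcal A^*$ is compact, almost every sample path has a point $\alpha_\infty\in\mathcal A^*$ with $\liminf_tW_t(\alpha_\infty)=0$. The limit of $W_t(\alpha_\infty)$ exists, so it is $0$. Thus $\alpha_t\to\alpha_\infty$. ∎

**Remark 1.** Suppose that $b+\min\{a,d\}>1$. Then (1) also holds when $S$ is an arbitrary matrix, player $n$ is charged the $n$-th block of $S^\top\alpha_t$, and the prices range over $\mathbb R_+^K$ or, for equality constraints, over $\mathbb R^K$. One must assume that the VI has a solution $z^*$, and $C$ then also depends on $S$ and $z^*$.

Indeed, $\|\alpha_t\|^2\le C(1+W_t)$, and the coefficients $\varepsilon_t(\delta_t^2+\bar\eta_t)$ are summable. So (6) gives $\sup_t\mathbb EW_t\le C$ directly, which replaces the proof of Lemma 3. The rest of the proof of (1) uses no property of the constraints except that $S$ is linear and the price set is closed and convex.

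## 12. Proof of Theorem 2

In both instances only one player is active, and the others have the action set $\{0\}$. The active player is one with $a_n=a$, and we drop its index. Let $\lambda=1/\eta_1$ and $\theta_t=\lambda\eta_t\in(0,1]$.

**Part 1.** Let the action set be $[0,2]$, with $r(x)=-\frac\lambda2(x-1)^2$, $l^*=3$ and $x_1=1$. Then $x^*=1$. Let $g_t=-\lambda(x_t-1)+\lambda\sigma_t$, where the $\sigma_t$ are independent uniform signs.

Define $\psi_1=0$ and $\psi_{t+1}=(1-\theta_t)\psi_t+\theta_t\sigma_t$. Then $|\psi_t|\le1$, so $1+\psi_t$ is the trajectory under zero prices. The player's update is non-decreasing in $x_t$ and non-increasing in $\alpha_t$. By induction, $x_t-1\le\psi_t$ under any non-negative prices. Since $\psi_T$ is symmetric,
$$\mathbb E(x_T-1)^2\ge\frac12\mathbb E\psi_T^2=\frac12\sum_{t<T}\theta_t^2\prod_{t<s<T}(1-\theta_s)^2.$$
Keep only the last $\lfloor1/(4\theta_T)\rfloor$ terms. For large $T$ they have $t\ge T/2$, so $\theta_T\le\theta_t\le2\theta_T$, and each product is at least $1/4$. The sum is therefore at least $c\theta_T\ge cT^{-a}$.

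**Part 2.** Let $\Sigma=\sum_{t\le T}\varepsilon_t=\Theta(T^{1-b})$ and $\tau=\sqrt{\lambda/(2\Sigma)}$. Take $T$ so large that $\tau\le\frac12\min\{1,\lambda\}$. Let
$$p=(1,1),\qquad e=\big(\tau,\sqrt{1-\tau^2}\big),\qquad\nu=\big(\sqrt{1-\tau^2},-\tau\big).$$
The action set is the triangle with vertices $0$ and $p\pm e/2$. It lies in $\mathbb R_+^2$ and in the half-plane $\langle\nu,x-p\rangle\le0$. Let
$$r(x)=\langle(1,0),x\rangle-\tfrac\lambda2\|x-p\|^2,\qquad l^*=(1,3),\qquad g_t=F(x_t).$$
Then $x^*=p$, with optimal prices $(1,0)$. Start from $x_1=p$ and $\alpha_0=0$.

We claim that for $t\le T$,
$$x_t=p+\psi_te,\qquad\alpha_t=(1-\phi_t,0),\qquad0\le\psi_t\le\tau/\lambda,\qquad\tfrac12\le\phi_t\le1,$$
where $\psi_1=0$, $\phi_1=1$ and
$$\psi_{t+1}=(1-\theta_t)\psi_t+\theta_t\frac{\tau\phi_t}\lambda,\qquad\phi_{t+1}=\phi_t-\varepsilon_{t+1}\tau\psi_{t+1}.$$

Assume the claim up to turn $t<T$. Then $\psi_{t+1}\in[0,\tau/\lambda]\subset[0,\frac12]$. Since $(1,0)=\tau e+\sqrt{1-\tau^2}\,\nu$, the player's point before projection is $p+\psi_{t+1}e$ plus a positive multiple of $\nu$. Its projection onto the half-plane is $p+\psi_{t+1}e$. This point lies in the triangle, so it equals $x_{t+1}$.

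The second load is below $3$, so the second price stays at $0$. The first price rises by $\varepsilon_{t+1}\tau\psi_{t+1}\ge0$, and its total rise is at most $\tau^2\Sigma/\lambda=\frac12$. This proves the claim.

Finally, $\phi_t\ge\frac12$ and $\sum_t\theta_t=\infty$ imply that, for large $T$,
$$\psi_T\ge\frac\tau{2\lambda}\Big(1-\prod_{t<T}(1-\theta_t)\Big)\ge\frac\tau{4\lambda}.$$
Hence $\|x_T-x^*\|^2\ge1/(32\lambda\Sigma)\ge cT^{-(1-b)}$. ∎

## References

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

Bistritz, I. and Bambos, N. Online learning for load balancing of unknown monotone resource allocation games. *ICML*, PMLR 139:968–979, 2021.

Boob, D. and Khalafi, M. Optimal primal-dual algorithm with last iterate convergence guarantees for stochastic convex optimization problems. arXiv:2410.18513, 2024.

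Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Brézis, H. and Lions, P.-L. Produits infinis de résolvantes. *Israel Journal of Mathematics*, 29, 1978.

Chandak, S. Non-expansive mappings in two-time-scale stochastic approximation: Finite-time analysis. Preprint, 2025.

Chandak, S., Bistritz, I., and Bambos, N. Learning to control unknown strongly monotone games. *IEEE Transactions on Control of Network Systems*, 2026. arXiv:2407.00575.

Facchinei, F. and Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2007.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

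Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

Sarkar, D. and Aggarwal, V. Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414, 2026.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

Tatarenko, T. and Kamgarpour, M. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.

Yu, H., Neely, M. J., and Wei, X. Online convex optimization with stochastic constraints. *NeurIPS*, 2017.
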